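# Optimal Composition for Joint Exponential Mechanisms and the Cost of Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal privacy loss of $k$ exponential mechanisms is known exactly when their answers are drawn independently. Often the answers must instead be jointly feasible, for example distinct or the edges of a spanning tree. We determine when conditioning on feasibility is free. Suppose the constraint is a matroid, or more generally that the base measure is Lorentzian. Then, on any two neighboring datasets, the conditioned mechanism is a post-processing of $k$ independent and identical generalized randomized responses. It therefore satisfies the optimal *nonadaptive* composition bound of Dong, Durfee and Rogers at every $(\varepsilon,\delta)$. Conversely, if that bound holds for a base measure and persists when some answers are fixed, then the base measure is Lorentzian. We also give the exact privacy curve for $k$ distinct answers. Finally, we show that under concentrated differential privacy the cost of any matroid is determined, within a factor of two, by the largest distance between two of its bases.

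## 1 Introduction

Composition theorems allow a differentially private (DP) algorithm to be analyzed one step at a time. When only the privacy parameters of the steps are known, the optimal bounds are those of Kairouz, Oh and Viswanath [17] and Murtagh and Vadhan [19]. The exponential mechanism [18] does better, because its privacy loss has *bounded range* (BR) [11]. Dong, Durfee and Rogers [10] found the optimal bound for $k$ such mechanisms. They also proved that the bound increases when the mechanisms are chosen adaptively.

In many applications the $k$ answers are tied together. A top-$k$ list may not repeat an item, a committee has quotas, and the edges of a tree may not close a cycle. One option is to select greedily, one feasible item at a time, which is an adaptive composition. The other is to draw all $k$ answers independently and condition on their being feasible.

We call the second option the *joint exponential mechanism*. It is the exponential mechanism over feasible sets with the summed quality score, so it inherits the usual accuracy guarantee. Its standard privacy analysis, however, treats it as a single mechanism with parameter $k\varepsilon$ and gains nothing from composition. This leads to our question: **under which constraints do $k$ exponential mechanisms keep their optimal composition bound?**

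The answer is sensitive to the form of the constraint. Suppose we require the $k$ answers to be distinct. If the queries share one quality score, the privacy loss strictly decreases. If each query has its own score, the parameter $k\varepsilon$ cannot be improved at all. The first constraint is a matroid and the second is not, and we show that matroids are the dividing line.

The closest result in spirit is due to Gopi, Lee and Liu [14]. They showed that an exponential mechanism with a strongly convex potential on a convex set has a privacy curve bounded by that of a Gaussian mechanism. Our main theorem is a discrete counterpart, with generalized randomized response in place of the Gaussian and Lorentzian polynomials [3, 4, 6] in place of strong convexity. It also comes with a converse.

Joint mechanisms on combinatorial domains have mostly been studied under pure DP. Examples are the spanning tree mechanism of Hladík and Tětek [16] and the top-$k$ mechanism of Gillenwater et al. [13], whose score is not additive. We compare with concentration inequalities for matroids in Section 3.4.

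### 1.1 Our contributions

Formal statements appear in Section 3.

1. For every Lorentzian base measure, the joint mechanism can be simulated from $k$ independent generalized randomized responses. This covers all matroid and polymatroid constraints. It extends to determinantal sampling with a data-dependent kernel, and it gives the optimal bound for adaptively chosen batches of constrained queries.
2. We prove a converse, which characterizes Lorentzian polynomials, and hence matroids, by a privacy inequality.
3. We sharpen the bound for a given constraint. For $k$ distinct answers we find the exact privacy curve. For every matroid we determine the concentrated DP cost up to an absolute constant.

## 2 Preliminaries

All outcome spaces are finite, and $\varepsilon>0$ throughout. For distributions $P,Q$ and $\gamma>0$, let
$$H_\gamma(Q\|P)=\sum_y\big(Q(y)-\gamma P(y)\big)_+ .$$
The least $\delta$ for which a mechanism $M$ is $(\varepsilon_g,\delta)$-DP is the supremum of $H_{e^{\varepsilon_g}}(M(x)\|M(x'))$ over neighbors $x\sim x'$.

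We say that $(P',Q')$ *simulates* $(P,Q)$ if one randomized map sends $P'$ to $P$ and $Q'$ to $Q$. By Blackwell's theorem [5], this happens if and only if $H_\gamma(Q\|P)\le H_\gamma(Q'\|P')$ for all $\gamma>0$.

A mechanism is $\varepsilon$-BR if, for each pair of neighbors, its log-likelihood ratio lies in an interval of length $\varepsilon$. The extremal examples are the following.

**Definition 2.1 (Generalized randomized response [10]).** For $t\in[0,\varepsilon]$, let
$$p_t=\frac{e^{-t}-e^{-\varepsilon}}{1-e^{-\varepsilon}},\qquad q_t=e^tp_t .$$
The binary mechanism $\mathrm{RR}_{\varepsilon,t}$ outputs $0$ with probability $q_t$ on input $0$, and with probability $p_t$ on input $1$.

For a distribution $c$ on $\{0,\dots,k\}$, define its normalizer and its tilt by
$$Z(c)=\sum_jc_je^{\varepsilon j},\qquad c^\varepsilon_j=\frac{c_je^{\varepsilon j}}{Z(c)} .$$
The number of zeros in $k$ independent runs of $\mathrm{RR}_{\varepsilon,t}(1)$ has law $b=\mathrm{Bin}(k,p_t)$. Since $1-p_t+p_te^\varepsilon=e^{\varepsilon-t}$,
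$$Z(b)=e^{k(\varepsilon-t)},\qquad b^\varepsilon=\mathrm{Bin}(k,q_t).\tag{1}$$

Let $\mathcal M^k_{\rm BR}$ be the class of nonadaptive compositions of $k$ mechanisms that are each $\varepsilon$-BR.

**Fact 1 ([10]).** The optimal $\delta$ for this class is
$$\delta_{\rm opt}(\mathcal M^k_{\rm BR},\varepsilon_g)=\max_{t\in[0,\varepsilon]}H_{e^{\varepsilon_g}}\big(\mathrm{Bin}(k,q_t)\,\|\,\mathrm{Bin}(k,p_t)\big),$$
and it can be computed in $O(k^2)$ time. If $|\varepsilon_g|<k\varepsilon$, then it exceeds $(1-e^{\varepsilon_g})_+$, and every maximizer satisfies $0<t<\varepsilon$ and $k(t-\varepsilon)<\varepsilon_g<kt$.

A mechanism is $\rho$-zCDP [7] if its Rényi divergences on neighbors satisfy $\mathrm R_\alpha\le\alpha\rho$ for all $\alpha>1$. Every $\varepsilon$-BR mechanism is $\varepsilon^2/8$-zCDP [8], and the exact constant is given in [15].

### 2.1 Joint exponential mechanisms

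A *quality score* is a function $u:\mathcal X\times[d]\to\mathbb R$ of range at most $1$ in the sense of [10]. That is, for all neighbors $x\sim x'$, the numbers $u(x,j)-u(x',j)$ for $j\in[d]$ lie in an interval of length $1$. Counting queries are the standard example.

**Definition 2.2.** A *base measure of length $k$* is a nonzero symmetric function $\mu:[d]^k\to[0,\infty)$. The *joint exponential mechanism* outputs $y\in[d]^k$ with probability proportional to
$$\mu(y)\exp\Big(\varepsilon\sum_{i=1}^ku(x,y_i)\Big).$$

If $\mu$ is an indicator, this is $k$ independent exponential mechanisms conditioned on feasibility. Different queries can be modeled by disjoint blocks of $[d]$, with one answer required from each block. When $\mu$ vanishes on tuples with a repeated entry, we call it *set-valued* and regard the output as a $k$-subset $S\subseteq[d]$. For $s\in\mathbb R^d$ we then write $s(S)=\sum_{j\in S}s_j$.

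For $\theta\in\mathbb R^d$, let $P_\theta(y)\propto\mu(y)\exp(\sum_i\theta_{y_i})$. Adding a constant to all entries of $\theta$ does not change $P_\theta$. The pairs of distributions that arise on neighboring datasets are therefore exactly $(P_\theta,P_{\theta+\varepsilon a})$ with $a\in[0,1]^d$. So the optimal $\delta$ over all quality scores is
$$\delta_{\rm opt}(\mu,\varepsilon_g)=\sup_{\theta\in\mathbb R^d,\ a\in[0,1]^d}H_{e^{\varepsilon_g}}(P_{\theta+\varepsilon a}\|P_\theta).\tag{2}$$

A *conditional* of $\mu$ of length $m\le k$ is a nonzero function $\mu(y_1,\dots,y_{k-m},\cdot)$ on $[d]^m$. It is the base measure of the remaining $m$ answers once the others are fixed. We count $\mu$ as a conditional of itself.

### 2.2 Lorentzian base measures

The generating polynomial of $\mu$ is $g_\mu(z)=\sum_y\mu(y)z_{y_1}\cdots z_{y_k}$. Up to positive constants, the generating polynomials of the conditionals are the nonzero partial derivatives of $g_\mu$. Call $\mu$ *connected* if $g_\mu$ is not a sum of two nonzero polynomials in disjoint sets of variables.

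**Definition 2.3.** The base measure $\mu$, and its polynomial $g_\mu$, are *Lorentzian* if:

- every conditional of length at least $2$ is connected, and
- every conditional of length $2$, viewed as a symmetric matrix, has exactly one positive eigenvalue.

This is equivalent to the usual definition by [3, Theorem 3.2] and [6, Theorem 2.30]. Conditionals of a Lorentzian measure are clearly Lorentzian.

We call a nonnegative sequence *log-concave* if its support is an interval and $c_j^2\ge c_{j-1}c_{j+1}$. A polynomial is *stable* if it has no zero with all coordinates in the open upper half-plane.

**Fact 2 ([6]; see also [3, 4]).**

1. If $g$ is Lorentzian of degree $k$ and $z^0,z^1\in\mathbb R^d_{\ge0}$, then $g(vz^0+wz^1)=\sum_jc_jv^{k-j}w^j$ with $c_j/\binom kj$ log-concave.
2. A Lorentzian polynomial is log-concave on the positive orthant.
3. The support of a set-valued Lorentzian measure is the family of bases of a matroid. The uniform measure on the bases of any matroid is Lorentzian. With repetitions allowed, the same holds for the bases of integer polymatroids, taking the uniform measure on feasible tuples.
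4. A homogeneous stable polynomial with nonnegative coefficients is Lorentzian.

**Fact 3 (see [24]).** If the matrices $A_i$ are positive semidefinite, then $\det(\sum_iz_iA_i)$ is stable or zero. Being stable or zero is preserved by differentiation, by positive rescaling or identification of variables, and by setting a variable to a real number. The spanning tree polynomial of a connected graph is stable.

## 3 Overview of results and techniques

### 3.1 Reduction to independent randomized responses

A single BR mechanism can be simulated from a single generalized randomized response [10]. Our main result extends this to $k$ dependent answers.

**Theorem 1.** Let $M$ be a joint exponential mechanism whose base measure $\mu$ is Lorentzian of length $k$. For any neighbors $x^0,x^1$, there are $t\in[0,\varepsilon]$ and a randomized map $\phi$ such that, for both $b\in\{0,1\}$, applying $\phi$ to $k$ independent runs of $\mathrm{RR}_{\varepsilon,t}(b)$ gives the distribution of $M(x^b)$. Consequently, for every $\varepsilon_g\in\mathbb R$,
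$$\delta_{\rm opt}(\mu,\varepsilon_g)\le\delta_{\rm opt}(\mathcal M^k_{\rm BR},\varepsilon_g).$$

For the proof, we split each item into two copies. The weight of one copy is the same on both datasets, and the weight of the other changes by exactly $e^\varepsilon$. All information about $b$ is then carried by the number of selected copies of the second kind. By Fact 2, this count is log-concave relative to every binomial distribution. We compare it with the binomial that has the same *normalizer*, because the two likelihood ratios are then the same function of the count.

The splitting also works for matrices, where the score is no longer additive.

**Theorem 2.** Let $L(x)$ be a positive definite $d\times d$ matrix. Suppose that for all neighbors there is a $\beta>0$ with $L(x')\preceq\beta L(x)\preceq e^\varepsilon L(x')$. Then the mechanism that outputs a $k$-subset $S$ with probability proportional to the principal minor $\det L(x)_S$ has a simulation as in Theorem 1, and obeys the same bound.

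For example, let $L(x)=\lambda I+\sum_iA_i$, where individual $i$ contributes a matrix $0\preceq A_i\preceq I$ of any rank. The hypothesis then holds with $\varepsilon=\ln(1+1/\lambda)$.

Because Theorem 1 is a simulation, it can be composed further without loss.

**Corollary 3.1.** Fix $k_1,\dots,k_N$ and $\varepsilon_1,\dots,\varepsilon_N$. In round $i$, an adversary adaptively chooses neighbors, a quality score and a Lorentzian base measure of length $k_i$. The joint mechanism is then run with parameter $\varepsilon_i$. The optimal $\delta$ for this game is $\Delta_1(\varepsilon_g)$, where $\Delta_{N+1}(\varepsilon_g)=(1-e^{\varepsilon_g})_+$ and
$$\Delta_i(\varepsilon_g)=\sup_{t\in[0,\varepsilon_i]}\sum_{j=0}^{k_i}\binom{k_i}{j}q_t^{k_i-j}(1-q_t)^j\,\Delta_{i+1}(\varepsilon_g-k_it+j\varepsilon_i).$$
Here $q_t$ is computed with $\varepsilon_i$. The value is the same if only unconstrained batches are allowed.

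### 3.2 The cost of other constraints

The Lorentzian property is also necessary. It can be detected at a single value of the privacy parameters.

**Theorem 3.** Fix any $\varepsilon>0$ and any $\varepsilon_g$ with $|\varepsilon_g|<2\varepsilon$. A base measure $\mu$ is Lorentzian if and only if every conditional $\nu$ of length $m\ge2$ satisfies
$$\delta_{\rm opt}(\nu,\varepsilon_g)\le\delta_{\rm opt}(\mathcal M^m_{\rm BR},\varepsilon_g).\tag{3}$$
Moreover, if $\mu$ is not Lorentzian, then one conditional violates (3) for all $\varepsilon>0$ and all $|\varepsilon_g|<m\varepsilon$.

Combining this with Fact 2(3) answers our question.

**Corollary 3.2.** A family of $k$-sets is the support of a base measure whose conditionals all satisfy (3) if and only if it is the family of bases of a matroid. In that case the uniform measure works.

Conditionals have to appear in these statements. Adding items that belong to every feasible set increases $k$ without changing the privacy loss, and this can hide a violation.

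The next result shows that Theorem 1 is sharp to within one mechanism for spanning trees. It also shows that the failure outside matroids can be complete.

**Proposition 3.3.** The following hold for every $\varepsilon_g$.

1. If $\mu$ is uniform on the spanning trees of $K_n$ with $n\ge3$, then
$$\delta_{\rm opt}(\mathcal M^{n-2}_{\rm BR},\varepsilon_g)\le\delta_{\rm opt}(\mu,\varepsilon_g)\le\delta_{\rm opt}(\mathcal M^{n-1}_{\rm BR},\varepsilon_g).$$
2. If the support of $\mu$ is the set of perfect matchings of $K_{k,k}$ with $k\ge2$, then $\delta_{\rm opt}(\mu,\varepsilon_g)$ equals the optimal $\delta$ for a single $k\varepsilon$-BR mechanism.

In both parts the items are edges. The second part is the case of $k$ queries that have their own scores and must receive distinct answers.

### 3.3 Sharper bounds for a given constraint

For top-$k$ selection, the binomial in Fact 1 is replaced by Fisher's noncentral hypergeometric distribution,
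$$\mathrm{Hyp}_{n,\lambda}(j)\propto\binom nj\binom{d-n}{k-j}\lambda^j .$$

**Theorem 4.** Let $\mu$ be uniform on the $k$-subsets of $[d]$. Then
$$\delta_{\rm opt}(\mu,\varepsilon_g)=\max_{0\le n\le d}\ \sup_{\lambda>0}\ H_{e^{\varepsilon_g}}\big(\mathrm{Hyp}_{n,\lambda e^\varepsilon}\,\|\,\mathrm{Hyp}_{n,\lambda}\big).$$
If $k\ge2$ and $|\varepsilon_g|<k\varepsilon$, this is strictly less than $\delta_{\rm opt}(\mathcal M^k_{\rm BR},\varepsilon_g)$.

For a general constraint, we ask how many independent mechanisms it is worth. Let $\kappa(\mu)$ be the least $\kappa$ such that the joint mechanism is $\kappa\varepsilon^2/8$-zCDP for every $\varepsilon$ and every quality score. Without constraints, and with $d\ge2$, we have $\kappa=k$.

**Theorem 5.** Let $\mu$ be set-valued with support $\mathcal F$, where $|\mathcal F|\ge2$. Let $D=\max_{B,B'\in\mathcal F}|B\setminus B'|$.

1. In all cases, $D/2\le\kappa(\mu)\le D^2$.
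2. If $\mu$ is uniform on the bases of a matroid, then $\kappa(\mu)\le\min\{k,2D\}$.
3. If $g_\mu$ is stable, then $\delta_{\rm opt}(\mu,\varepsilon_g)\le\delta_{\rm opt}(\mathcal M^D_{\rm BR},\varepsilon_g)$ for all $\varepsilon_g$.

Thus every matroid is within a factor of four of the cheapest constraint with the same diameter $D$. No other base measure on the matroid can save more than that factor.

The expected score of an exponential mechanism with uniform base measure is within $\ln|\mathcal F|/\varepsilon$ of the optimum. Under $\rho$-zCDP, the joint mechanism on a matroid therefore has expected error at most
$$\ln|\mathcal F|\cdot\sqrt{\frac{\min\{k,2D\}}{8\rho}} .$$
Since $|\mathcal F|\le(d+1)^{2D}$, this is $O(D^{3/2}\log n/\sqrt\rho)$ for spanning trees of an $n$-vertex graph in which one individual may change every edge weight by $O(1)$. For comparison, the pure DP analysis of the same sampler gives error $O(D^2\log n/\varepsilon_g)$ [16]. The approximate DP algorithm of Pagh et al. [21] has error $\widetilde O(n^{3/2})$ at fixed privacy parameters.

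### 3.4 Discussion of concentration bounds

Concentration for these measures is well developed. See Pemantle and Peres [22] for the stable case, and [1, 9] for the Lorentzian case. A zCDP bound of order $k\varepsilon^2$ follows from that literature, and we do not claim it as new.

Worst-case Rényi bounds cannot give the inequality in Theorem 1. Adaptive and nonadaptive compositions have the same worst-case Rényi divergences. Yet the adaptive $\delta$ is strictly larger whenever $k\ge4$ and $0\le\varepsilon_g\le(k-3)\varepsilon$ [10].

Ercan [12] recently gave concentration bounds for matroids in terms of the sum, over connected components, of the smaller of the rank and the corank. The diameter $D$ is never larger than this sum, and it can be far smaller. A long cycle with one edge replaced by many parallel edges has a connected matroid with large rank and corank, but $D=2$.

## 4 Simulation by generalized randomized response

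We begin with a comparison between two tilted counts. The sign-change argument is the classical way to pass from relative log-concavity to convex order; see Whitt [26]. Here we apply it to the likelihood ratio.

**Lemma 4.1.** Let $b$ be a distribution whose support is an integer interval $J\subseteq\{0,\dots,k\}$. Let $c$ be a distribution on $J$ such that $c_j/b_j$ is log-concave and $Z(c)=Z(b)=Z$. Then $(b,b^\varepsilon)$ simulates $(c,c^\varepsilon)$.

Further, let $r_j=e^{\varepsilon j}/Z$. If $c\ne b$ and $r_{\min J}<\gamma<r_{\max J}$, then $H_\gamma(c^\varepsilon\|c)<H_\gamma(b^\varepsilon\|b)$.

*Proof.* Both pairs have likelihood ratio $r_j$, and $\sum_jc_jr_j=\sum_jb_jr_j=1$. So $c-b$ is orthogonal to every affine function of $r_j$. Put $h(r)=(r-\gamma)_+$. For any affine function $\ell$,
$$H_\gamma(c^\varepsilon\|c)-H_\gamma(b^\varepsilon\|b)=\sum_{j\in J}(c_j-b_j)\big(h(r_j)-\ell(r_j)\big).\tag{4}$$

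A log-concave sequence is unimodal, so $I=\{j\in J:c_j\ge b_j\}$ is a nonempty interval $\{j_1,\dots,j_2\}$. Let $\ell$ agree with $h$ at $r_{j_1}$ and $r_{j_2}$, taking a supporting line if $j_1=j_2$. By convexity, $h(r_j)\le\ell(r_j)$ for $j\in I$, and $h(r_j)\ge\ell(r_j)$ for $j\notin I$. Every term of (4) is therefore nonpositive, and Blackwell's theorem gives the simulation.

Now suppose $c\ne b$. The orthogonality forces $c-b$ to change sign at least twice, so $I$ contains neither endpoint of $J$. If (4) were zero, then $h$ would equal $\ell$ at $r_{\min J}$, at $r_{\max J}$ and at the interior point $r_{j_1}$. The convex function $h$ would then be affine on $[r_{\min J},r_{\max J}]$. This is impossible when $\gamma$ is interior to that interval. ∎

The next lemma isolates what we need from a mechanism.

**Lemma 4.2.** For each outcome $y$, let $f_y(v,w)=\sum_{j=0}^kc_{y,j}v^{k-j}w^j$ have nonnegative coefficients. Suppose that $f=\sum_yf_y=\sum_jc_jv^{k-j}w^j$ is nonzero and that $c_j/\binom kj$ is log-concave. Define
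$$P(y)=\frac{f_y(1,1)}{f(1,1)},\qquad Q(y)=\frac{f_y(1,e^\varepsilon)}{f(1,e^\varepsilon)} .$$
Then $(\mathrm{Bin}(k,p_t),\mathrm{Bin}(k,q_t))$ simulates $(P,Q)$, where
$$t=\varepsilon-\frac1k\ln\frac{f(1,e^\varepsilon)}{f(1,1)}\in[0,\varepsilon].$$

*Proof.* Rescale so that $f(1,1)=1$. Then $c$ is a distribution, and $Z(c)=f(1,e^\varepsilon)\in[1,e^{k\varepsilon}]$. Consider the map that sends $j$ in the support of $c$ to $y$ with probability $c_{y,j}/c_j$. It carries $c$ to $P$ and $c^\varepsilon$ to $Q$, so it suffices to simulate $(c,c^\varepsilon)$.

Let $b=\mathrm{Bin}(k,p_t)$. By (1), $Z(b)=Z(c)$ and $b^\varepsilon=\mathrm{Bin}(k,q_t)$. If $t\in\{0,\varepsilon\}$, then $c$ and $b$ are the same point mass. Otherwise $c_j/b_j$ is $c_j/\binom kj$ times a geometric sequence, and Lemma 4.1 applies. ∎

It remains to write our mechanisms in this form. The splitting below is the analogue, for unnormalized weights, of the decomposition that reduces pure DP to randomized response [17, 19]. For bases of regular matroids, the log-concavity that we use goes back to Stanley [23].

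*Proof of Theorem 1.* Write the laws of $M(x^1)$ and $M(x^0)$ as $P_\theta$ and $P_{\theta+\varepsilon a}$, with $a\in[0,1]^d$. Let $z_j=e^{\theta_j}$ and $z'_j=e^{\theta_j+\varepsilon a_j}$, so that $z\le z'\le e^\varepsilon z$ coordinatewise. The vectors
$$z^0=\frac{e^\varepsilon z-z'}{e^\varepsilon-1},\qquad z^1=\frac{z'-z}{e^\varepsilon-1}\tag{5}$$
are nonnegative, and they satisfy $z=z^0+z^1$ and $z'=z^0+e^\varepsilon z^1$. Set
$$f_y(v,w)=\mu(y)\prod_{i=1}^k\big(vz^0_{y_i}+wz^1_{y_i}\big).$$
These polynomials have nonnegative coefficients. Their values at $(1,1)$ and $(1,e^\varepsilon)$ are proportional to $P_\theta(y)$ and $P_{\theta+\varepsilon a}(y)$, respectively.

Their sum is $g_\mu(vz^0+wz^1)$, which meets the hypothesis of Lemma 4.2 by Fact 2(1). The map $\phi$ counts the zeros among the $k$ responses and then applies the simulation from that lemma. The bound on $\delta_{\rm opt}$ follows from (2) and Fact 1. ∎

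*Proof of Theorem 2.* Scaling a kernel does not change the output distribution. We may therefore assume that the two kernels satisfy $L\preceq L'\preceq e^\varepsilon L$. Formula (5), applied to matrices, gives positive semidefinite $L^0,L^1$ with $L=L^0+L^1$ and $L'=L^0+e^\varepsilon L^1$. Set
$$f_S(v,w)=\det(vL^0+wL^1)_S=\det L_S\prod_{i=1}^k\big((1-\lambda_i)v+\lambda_iw\big),$$
where the $\lambda_i\in[0,1]$ are the eigenvalues of $L_S^{-1/2}L^1_SL_S^{-1/2}$. The coefficients of $f_S$ are nonnegative.

The sum $f=\sum_{|S|=k}f_S$ is the coefficient of $\zeta^{d-k}$ in $\det(\zeta I+vL^0+wL^1)$. Up to a constant, it is obtained by differentiating $d-k$ times in $\zeta$ and setting $\zeta=0$. Since $f(1,1)>0$, Fact 3 shows that $f$ is stable. By parts 4 and 1 of Fact 2, Lemma 4.2 applies. ∎

The proof of Corollary 3.1 is a backward induction, which we give in Appendix A.

## 5 Necessity of the Lorentzian property

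We first show that any failure of Definition 2.3 can be seen by counting the answers that fall in one set.

**Lemma 5.1.** Suppose $\mu$ is not Lorentzian. Then there are a conditional $\nu$ of length $m\ge2$ and nonnegative vectors $z^0,z^1$ with disjoint supports for which the following holds. The coefficients of $g_\nu(vz^0+wz^1)=\sum_jc_jv^{m-j}w^j$ satisfy $c_0,c_m>0$, and either

- (a) $c_j=0$ for all $0<j<m$, or
- (b) $m=2$ and $c_1^2<4c_0c_2$.

*Proof.* Suppose some conditional of length at least $2$ is disconnected. Taking $z^0$ and $z^1$ to be the indicators of the two sets of variables gives (a).

Otherwise, some connected conditional of length $2$ is a nonnegative symmetric matrix $G$ with at least two positive eigenvalues. After its zero rows and columns are deleted, $G$ is irreducible, so its Perron vector is strictly positive. Choose an eigenvector $\xi$ that is orthogonal to the Perron vector and has eigenvalue $\lambda>0$. It has entries of both signs.

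Write $\xi=z^1-z^0$, where $z^1$ and $z^0$ are its positive and negative parts. Taking the inner product of $G\xi=\lambda\xi$ with each part gives
$$\langle z^i,Gz^i\rangle-\langle z^0,Gz^1\rangle=\lambda\|z^i\|^2>0\qquad(i=0,1).$$
Hence $c_0>c_1/2\ge0$ and $c_2>c_1/2$, which gives (b). ∎

For such counts, the comparison in Lemma 4.1 is reversed.

**Lemma 5.2.** Let $c_0,\dots,c_m$ be as in Lemma 5.1, and let $|\varepsilon_g|<m\varepsilon$. Then for some $\lambda>0$, the distribution $\tilde c_j\propto c_j\lambda^j$ satisfies
$$H_{e^{\varepsilon_g}}(\tilde c^{\,\varepsilon}\|\tilde c)>\delta_{\rm opt}(\mathcal M^m_{\rm BR},\varepsilon_g).$$

*Proof.* Let $t\in(0,\varepsilon)$ be a maximizer in Fact 1 for $m$ mechanisms, and let $b=\mathrm{Bin}(m,p_t)$. Then $1<Z(b)<e^{m\varepsilon}$. Because $c_0,c_m>0$, the normalizer $Z(\tilde c)$ tends to $1$ as $\lambda\to0$ and to $e^{m\varepsilon}$ as $\lambda\to\infty$. Choose $\lambda$ with $Z(\tilde c)=Z(b)$. Identity (4) used only the equality of normalizers, so it applies to $\tilde c$ and $b$.

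We claim that $\tilde c_j<b_j$ for all $0<j<m$. This is clear in case (a). In case (b), $\tilde c-b$ is orthogonal to $(1,1,1)$ and to $(r_0,r_1,r_2)$. It is therefore a multiple of a vector with signs $(+,-,+)$. If $\tilde c_1\ge b_1$, then $\tilde c_0\le b_0$ and $\tilde c_2\le b_2$, and so
$$\tilde c_1^{\,2}\ge b_1^2=4b_0b_2\ge4\tilde c_0\tilde c_2 .$$
This contradicts (b), which is unchanged when we pass from $c$ to $\tilde c$. The claim follows.

By Fact 1, $\gamma=e^{\varepsilon_g}$ lies strictly between $r_0=e^{m(t-\varepsilon)}$ and $r_m=e^{mt}$. Let $\ell$ be the chord of $h$ between these two points. Then $h(r_j)<\ell(r_j)$ for $0<j<m$. In (4), the two end terms vanish and all the others are positive. ∎

*Proof of Theorem 3.* If $\mu$ is Lorentzian, so are its conditionals, and Theorem 1 gives (3).

Otherwise, take $\nu,z^0,z^1$ from Lemma 5.1. They do not depend on the privacy parameters. Given $\varepsilon$ and $|\varepsilon_g|<m\varepsilon$, take $\lambda$ from Lemma 5.2. Let $A$ be the support of $z^1$. In (2), use $a=\mathbf 1_A$ and
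$$\theta_j=\ln(z^0_j+\lambda z^1_j+\eta),\qquad\eta>0 .$$
As $\eta\to0$, the law of the number of answers in $A$ tends to $\tilde c$ under $P_\theta$ and to $\tilde c^{\,\varepsilon}$ under $P_{\theta+\varepsilon a}$. Post-processing and continuity give
$$\delta_{\rm opt}(\nu,\varepsilon_g)\ge H_{e^{\varepsilon_g}}(\tilde c^{\,\varepsilon}\|\tilde c)>\delta_{\rm opt}(\mathcal M^m_{\rm BR},\varepsilon_g).$$
Since $m\ge2$, this includes every $|\varepsilon_g|<2\varepsilon$. ∎

## 6 Bounds for a given constraint

Splitting items enlarges the constraint family, which loses information when that family is fixed. For set-valued measures we can round the score difference instead.

**Lemma 6.1.** If $\mu$ is set-valued, then $\delta_{\rm opt}(\mu,\varepsilon_g)$ is the supremum of $H_{e^{\varepsilon_g}}(c^\varepsilon\|c)$ over $\theta\in\mathbb R^d$ and $A\subseteq[d]$, where $c$ is the law of $|S\cap A|$ under $P_\theta$.

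*Proof.* Given $a\in[0,1]^d$, let $A$ contain each $j$ independently with probability $(e^{\varepsilon a_j}-1)/(e^\varepsilon-1)$. Then $\mathbb E_A\,e^{\varepsilon|S\cap A|}=e^{\varepsilon a(S)}$ for every set $S$. So $P_{\theta+\varepsilon a}$ is a convex combination of the distributions $P_{\theta+\varepsilon\mathbf 1_A}$.

Since $H_\gamma(\cdot\|P_\theta)$ is convex, we may restrict (2) to $a=\mathbf 1_A$. The likelihood ratio is then $e^{\varepsilon|S\cap A|}/Z(c)$, which gives the claim. ∎

### 6.1 The exact curve for top-$k$ selection

*Proof of Theorem 4.* Fix $\theta$ and a set $A$ of size $n$, and let $z_j=e^{\theta_j}$. The count in Lemma 6.1 has law
$$c_j\propto e_j(z_A)\,e_{k-j}(z_{[d]\setminus A}),$$
where $e_j$ is the elementary symmetric polynomial. This law has the same support $J$ as $\mathrm{Hyp}_{n,\lambda}$. By Newton's inequalities, both $e_j(z_A)/\binom nj$ and $e_{k-j}(z_{[d]\setminus A})/\binom{d-n}{k-j}$ are log-concave in $j$. Hence $c_j/\mathrm{Hyp}_{n,\lambda}(j)$ is log-concave on $J$ for every $\lambda$.

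If $|J|=1$, the two laws are equal. Otherwise $Z(c)$ lies strictly between $e^{\varepsilon\min J}$ and $e^{\varepsilon\max J}$. These are the limits of $Z(\mathrm{Hyp}_{n,\lambda})$ as $\lambda\to0$ and $\lambda\to\infty$, so some $\lambda$ matches the normalizers. Lemma 4.1 now gives the upper bound. For the lower bound, take $z_j=\lambda$ on $A$ and $z_j=1$ elsewhere, so that $c=\mathrm{Hyp}_{n,\lambda}$.

For strictness, suppose the supremum equals $\delta_{\rm opt}(\mathcal M^k_{\rm BR},\varepsilon_g)$. As $\lambda$ tends to $0$ or $\infty$, the divergence tends to $(1-e^{\varepsilon_g})_+$, which is smaller by Fact 1. So the supremum is attained at some $c=\mathrm{Hyp}_{n,\lambda}$ that is not a point mass. Let $b=\mathrm{Bin}(k,p_t)$ have the same normalizer, so that $0<t<\varepsilon$. On the support of $c$,
$$\frac{c_j}{\binom kj}\propto\frac{\lambda^j}{(n-j)!\,(d-n-k+j)!}$$
is strictly log-concave. Since $k\ge2$, it follows that $c\ne b$.

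The first part of Lemma 4.1 shows that $t$ is a maximizer in Fact 1, and therefore $r_0<e^{\varepsilon_g}<r_k$. The strict part of Lemma 4.1 now gives a contradiction. ∎

### 6.2 The role of the diameter

We first express $\kappa$ as a variance.

**Lemma 6.2.** For set-valued $\mu$,
$$\kappa(\mu)=\sup_{\theta\in\mathbb R^d,\ s\in[-1,1]^d}\mathrm{Var}_{P_\theta}\big(s(S)\big).$$

*Proof.* Call the right side $V$. Given $\theta$ and $a$, put $s=2a-\mathbf 1$ and $\psi(\alpha)=\ln\mathbb E_{P_\theta}e^{\alpha\varepsilon s(S)/2}$. Then
$$\mathrm R_\alpha(P_{\theta+\varepsilon a}\|P_\theta)=\frac{\psi(\alpha)-\alpha\psi(1)}{\alpha-1}.$$
The second derivative of $\psi$ is $\varepsilon^2/4$ times the variance of $s(S)$ under another $P_{\theta'}$. Hence $\chi(\alpha)=\psi(\alpha)-V\varepsilon^2\alpha^2/8$ is concave, with $\chi(0)=0$. For $\alpha>1$ this gives $\chi(\alpha)\le\alpha\chi(1)$, that is, $\mathrm R_\alpha\le\alpha V\varepsilon^2/8$. So $\kappa\le V$.

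Conversely, $\mathrm R_2=\frac{\varepsilon^2}4\mathrm{Var}_{P_\theta}(s(S))+O(\varepsilon^3)$ as $\varepsilon\to0$ with $\theta$ and $s$ fixed. So $\kappa\ge V$. ∎

*Proof of Theorem 5.*

**Part 1.** The values of $s(S)$ lie in an interval of length $2D$, so the variance is at most $D^2$.

For the lower bound, choose $B,B'\in\mathcal F$ with $|B\setminus B'|=D$. The mean vectors of the exponential family $P_\theta$ fill the relative interior of $\mathrm{conv}\{\mathbf 1_S:S\in\mathcal F\}$ [25, Theorem 3.3]. In particular, they come arbitrarily close to $(\mathbf 1_B+\mathbf 1_{B'})/2$, which has $2D$ coordinates equal to $1/2$. For uniformly random signs $s\in\{-1,1\}^d$,
$$\mathbb E_s\,\mathrm{Var}_{P_\theta}(s(S))=\sum_jP_\theta(j\in S)\,P_\theta(j\notin S).$$
The right side can be made arbitrarily close to $D/2$.

**Part 2.** By Fact 2(2), the second derivative of $\ln g_\mu$ at $z=(e^{\theta_j})_j$ in the direction $(s_jz_j)_j$ is nonpositive. Written out, this says that for every $s\in\mathbb R^d$,
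$$\mathrm{Var}_{P_\theta}(s(S))\le\mathbb E_{P_\theta}\sum_{j\in S}s_j^2 .\tag{6}$$
This gives $\kappa\le k$.

Let $\mathrm{rk}$ be the rank function. The matroid union theorem [20] states that
$$k+D=\max_{B,B'\in\mathcal F}|B\cup B'|=\min_{T\subseteq[d]}\big(d-|T|+2\,\mathrm{rk}(T)\big).$$
Fix a minimizer $T$, let $U=[d]\setminus T$, and take $s\in[-1,1]^d$. Applying (6) to the restriction of $s$ to $T$ gives
$$\mathrm{Var}(s(S\cap T))\le\mathbb E|S\cap T|\le\mathrm{rk}(T).$$
The complement of $S$ is a basis of the dual matroid, drawn with parameter $-\theta$. Applying (6) to the dual gives
$$\mathrm{Var}(s(S\cap U))=\mathrm{Var}(s(U\setminus S))\le\mathbb E|U\setminus S|\le|U|-k+\mathrm{rk}(T).$$
These two upper bounds sum to $D$. Since $\mathrm{Var}(X+Y)\le2\mathrm{Var}(X)+2\mathrm{Var}(Y)$, we get $\kappa\le2D$.

**Part 3.** Let $c$ be as in Lemma 6.1. By Fact 3, the real polynomial $\sum_jc_jw^j$ is stable. Its roots are therefore real, and they are nonpositive because its coefficients are nonnegative. Its highest and lowest degrees differ by at most $D$, since $|B\cap A|-|B'\cap A|\le|B\setminus B'|$.

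Thus $c$ is the law of a constant plus at most $D$ independent Bernoulli variables. Passing to $c^\varepsilon$ multiplies the odds of each variable by $e^\varepsilon$. So $(c,c^\varepsilon)$ is simulated by a nonadaptive composition of $D$ mechanisms that are each $\varepsilon$-BR. ∎

## 7 Conclusion and future directions

We have shown that the optimal nonadaptive bound for exponential mechanisms does not require independent answers. It holds under every Lorentzian base measure, and these are the only base measures for which it holds under all conditionings. The adversary pays off from adaptivity between batches, but gains nothing from a matroid constraint within a batch.

Two questions remain open. First, Theorem 5 gives the $D$-fold privacy curve only for stable polynomials. For general matroids it gives zCDP with $2D$ in place of $D$, and we do not know whether the $D$-fold curve holds for them.

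Second, we used a single $\varepsilon$ within each batch. A ranked list with score $\sum_i\varepsilon_iu(x,y_i)$ and distinct answers falls outside our setting. It would be interesting to know whether it obeys the heterogeneous composition bound of [10].

## A Omitted proofs from Section 3

*Proof of Corollary 3.1.* The divergence between the adversary's two views is an average over its own coins. It therefore suffices to consider deterministic adversaries. Let $W_i(\gamma)$ be the supremum of $H_\gamma$ over strategies for rounds $i,\dots,N$, with $W_{N+1}(\gamma)=(1-\gamma)_+$. Each $W_i$ is a supremum of convex functions, so it is convex.

Suppose round $i$ uses the pair $(P,Q)$, whose members have a common support. Let $(P^y,Q^y)$ be the laws of the remaining outputs after outcome $y$. The total divergence is
$$\sum_yQ(y)\,H_{\gamma P(y)/Q(y)}(Q^y\|P^y).$$
The continuations can be optimized separately, so
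$$W_i(\gamma)=\sup_{(P,Q)}\sum_yQ(y)\,W_{i+1}\big(\gamma P(y)/Q(y)\big).$$

Since $W_{i+1}$ is convex, Jensen's inequality shows that this sum cannot increase under post-processing. By Theorem 1, it is at most its value on $k_i$ independent runs of some $\mathrm{RR}_{\varepsilon_i,t}$.

Conversely, for $0<t<\varepsilon_i$ these runs are themselves a joint mechanism, with $d=2$ and $\mu\equiv1$. The endpoints $t\in\{0,\varepsilon_i\}$ give the same value as a score that ignores the data. An outcome with $j$ ones has log-likelihood ratio $k_it-j\varepsilon_i$. Hence $\Delta_i(\varepsilon_g)=W_i(e^{\varepsilon_g})$ satisfies the stated recursion. ∎

*Proof of Proposition 3.3.*

**Part 1.** The upper bound is Theorem 1. For the lower bound, fix $t\in(0,\varepsilon)$. Give each edge $ij$ with $i<j$ the parameter $\theta_{ij}=-Cj$. For $j\ge3$, add $\tau_j$ to $\theta_{1j}$, where
$$\frac{e^{\tau_j}}{e^{\tau_j}+j-2}=p_t .$$
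Let $a$ be the indicator of the edges $1j$ with $j\ge3$.

By Kruskal's algorithm, the trees maximizing $\sum_{ij\in S}(-j)$ are exactly those in which each vertex $j\ge2$ has one earlier neighbor. As $C\to\infty$, both distributions concentrate on these trees, and the vertices choose their earlier neighbors independently. In the limit, the $n-2$ edges $1j$ with $j\ge3$ are present independently. Each has probability $p_t$ under $P_\theta$ and $q_t$ under $P_{\theta+\varepsilon a}$. Taking the supremum over $t$ and using Fact 1 gives the lower bound.

**Part 2.** The summed score has range at most $k$, so the mechanism is $k\varepsilon$-BR.

Let $B$ be the identity matching and $B'$ its cyclic shift. Their union is a cycle of length $2k$, whose only perfect matchings are $B$ and $B'$. Take $\theta=C\mathbf 1_{B\cup B'}+\tau\mathbf 1_B$ and $a=\mathbf 1_B$. As $C\to\infty$, both distributions concentrate on $\{B,B'\}$.

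Varying $\tau$ gives arbitrary odds of $B$ under $P_\theta$. Passing to $P_{\theta+\varepsilon a}$ multiplies these odds by $e^{k\varepsilon}$. The limits therefore include $\mathrm{RR}_{k\varepsilon,t}$ for every $0<t<k\varepsilon$. Fact 1, applied to one mechanism with parameter $k\varepsilon$, completes the proof. ∎

**Remark (sampling).** For a general matroid, the joint mechanism can be sampled approximately by the bases-exchange walk, which mixes rapidly [2]. A sampler with total variation error at most $\eta$ on every dataset adds at most $(1+e^{\varepsilon_g})\eta$ to the bound on $\delta$ in Theorem 1.
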